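# Stochastic Hybrid Learning: Cost-Independent Proximity and the Critical Granularity for Integer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic hybrid learning algorithm (SHLA) replaces the expected recourse function of a two-stage stochastic program by a separable piecewise linear function of granularity δ, and tilts this function by sampled subgradients. We ask how small δ must be, and whether the answer depends on the costs and the distribution. We assume a bounded first stage, bounded subgradients, Robbins–Monro step sizes, and slopes that certify first-stage optimality. The initial function interpolates a function with a fixed curvature ratio, such as the usual quadratic.

For fixed recourse and technology matrices, and for network recourse, the iterates almost surely end within Γδ of the optimal set, where Γ depends only on the constraint matrices and the curvature ratio. When both stages are networks with integer supplies and capacities, linked at $n$ ports, one granularity of order $n^{-(1/2+o(1))n}$ serves all instances: a fixed rounding of the iterate is eventually an exact optimum. The exponent $1/2$ is best possible. At $\delta=1$ the iterates can stay forever at distance $n^{(1/2-o(1))n}$ from the optimal set.

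**Keywords:** stochastic programming, piecewise linear approximation, network recourse, proximity theorem, granularity

## 1. Introduction

A carrier that repositions empty containers must fix the inventory of each port before demand is known. The expected cost of the second stage couples all ports and is expensive to evaluate. Zhou, Cai and Zhuo [1], following [2], replace it by a separable piecewise linear function and correct the slopes from samples. Their algorithm, SHLA, solves only network flow problems when both stages are networks. Its main design parameter is the distance δ between breakpoints.

### 1.1 Motivation

The experiments in [1] indicate that a smaller δ gives better solutions, and Theorem 3 of [1] asserts convergence for network recourse at $\delta=1$. This suggests the question studied here. *Can δ be chosen from the structure of the problem alone, before the costs and the distribution are known? If so, how small must it be?*

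The usual perturbation argument cannot answer this. It bounds the error in the objective value, and a bound on distance follows only after division by the rate at which the objective grows. That rate can be arbitrarily small, even with one port and unit costs. If $Q(x,\omega)=|x-\omega|$, and ω equals $0$ or $R$ with probabilities $1/2+\varepsilon$ and $1/2-\varepsilon$, then the expected cost has slope $2\varepsilon$ on all of $[0,R]$.

### 1.2 Literature review

We consider the program

$$\min_{x\in\mathbb R^n} f(x)=h(x)+E_\omega[Q(x,\omega)],\tag{1}$$

where

$$h(x)=\min_z\{c^Tw:\ w=(x,z),\ Aw\le b\},\qquad Q(x,\omega)=\min_s\{q(\omega)^Ts:\ W(\omega)s+T(\omega)x\le \xi(\omega)\}.$$

Here $x$ is the state passed to Stage 2, and $z$ collects any other first-stage variables. Let $P=\{w:Aw\le b\}$, and let $X$ be its projection onto the $x$-space. The optimal set is $X^*$ and the optimal value is $f^*$.

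A stage is a *network* if it is a minimum cost flow problem with $n$ distinguished nodes, the ports. Arcs have real costs, lower bound zero, and capacities, which are finite in Stage 1. Each node has a prescribed supply, except possibly one root, which is not a port and is unconstrained. The quantity $x_i$ is an additional demand at port $i$ in Stage 1 and an additional supply in Stage 2. The network is *integer* if all supplies and finite capacities are integers. In Stage 2 the graph and all its data may be random.

The related work falls into three groups.

The first group concerns learning methods. SHAPE [3] converges with a strongly convex approximation, and SHLA is its piecewise linear counterpart. The methods of [4] learn individual slopes instead of one linear correction. SHLA is also a subgradient method with perturbed evaluation points [5], and it is close to straight-through training of quantized weights [6, 7], where endless oscillation between grid points is familiar. The error bounds in [5–7] depend on the objective through its slopes, curvature or growth.

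The second group consists of proximity theorems [8, 9]. Their bounds are independent of the costs, but they concern minimizers of the true objective, or of its interpolant, on a grid. They do not describe SHLA, whose approximation never acquires the shape of the true objective.

The third group consists of boundedness theorems for the perceptron and for successive projections [10, 11]. Amaldi and Hauser [12] obtain explicit bounds from volumes spanned by constraint normals. Harks [13] constructs invariant polytopes by cutting faces to depths that depend geometrically on their dimension. Barriers whose slopes respect a hyperplane arrangement appear in reaction network theory, in [14] and in the OpenAI construction presented in [15]. Our potentials use these three ideas. The additional task here is to accommodate first-stage costs and constraints, uniformly in their values.

### 1.3 Contributions

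All results are under assumptions (A.1)–(A.4) of Section 2, in which κ is the curvature ratio of the initial function.

1. For fixed recourse and technology matrices, and for network recourse, we prove a proximity theorem for the iterates themselves. It holds for every δ. Its constant is independent of costs, right-hand sides and probabilities (Theorem 1).
2. When both stages are integer networks, $\delta\le(9\kappa n)^{-(n+2)/2}$ suffices to recover an exact optimum from every late iterate. Neither the costs, the distribution nor the sizes of the networks enter (Theorem 3).
3. For fixed κ, this granularity and the accompanying distance bound are optimal up to factors $n^{o(n)}$ (Theorem 4). The instances also show that Theorems 1 and 3 of [1] do not hold as stated.

Section 2 treats general programs, Section 3 treats integer networks, Section 4 constructs the worst-case instances, and Section 5 concludes.

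## 2. Description and proximity analysis of SHLA for general two-stage stochastic programs

### 2.1 Description of SHLA

At iteration $k$, let $\hat Q^k$ be the current approximation and $\alpha_k$ the step size. Let $\mathcal H_k$ be the history up to the choice of $x^k$ and $\hat q^k$ below. All choices are measurable and otherwise arbitrary, and norms are Euclidean unless marked.

> **SHLA**
>
> **Step 1.** Choose $\hat Q^0$ and set $k=0$.
>
> **Step 2.** Find a minimizer $x^k$ of $h+\hat Q^k$ and a slope $\hat q^k\in\partial\hat Q^k(x^k)$ with $-\hat q^k\in\partial h(x^k)$.
>
> **Step 3.** Draw $\omega^{k+1}$ independently of $\mathcal H_k$, and obtain $g^k\in\partial Q(x^k,\omega^{k+1})$.
>
> **Step 4.** Set $\hat Q^{k+1}(x)=\hat Q^k(x)+\alpha_k(g^k-\hat q^k)^Tx$, increase $k$, and return to Step 2.

The slope in Step 2 is a certificate of optimality for $x^k$. This is the property used in inequality (8) of [1], and some such rule is necessary. If $\hat Q^0$ interpolates $x^2/2$ on $\mathbb Z$, $Q(x)=x/2$, and right slopes are used, then the algorithm never leaves $x^0=0$, however far away the optimum is.

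We write

$$\hat Q^k(x)=\hat Q^0(x)-(y^k)^Tx,\qquad y^0=0,\qquad y^{k+1}=y^k-\alpha_k(g^k-\hat q^k).$$

### 2.2 Proximity analysis of SHLA

We make the following assumptions.

**(A.1)** $P$ is nonempty and bounded.

**(A.2)** Each $Q(\cdot,\omega)$ is finite on $X$, and $E_\omega Q(\cdot,\omega)$ is finite and continuous on $X$. The vectors $g^k$ are bounded by a constant.

**(A.3)** The step sizes are deterministic, with $0<\alpha_k\le1$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**(A.4)** $\hat Q^0(x)=\sum_i\hat Q_i^0(x_i)$, where $\hat Q^0_i$ is the piecewise linear interpolant on $\delta\mathbb Z$ of a $C^2$ function $\phi_i$. There are $\mu>0$ and $\kappa\ge1$ with $\mu\le\phi_i''\le\kappa\mu$ for all $i$.

The quadratic initial functions of [1] have $\kappa=1$.

**Theorem 1.** *Assume (A.1)–(A.4). Suppose that $(W(\omega),T(\omega))$ takes finitely many values, or that Stage 2 is a network. Then, for every $\delta>0$,*

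$$\limsup_{k\to\infty}\operatorname{dist}(x^k,X^*)\le\Gamma\delta\qquad\text{almost surely}.$$

*In the first case Γ depends only on $n$, κ, $A$ and the set of values of $(W,T)$. In the second case it depends only on $n$, κ and $A$.*

The proof uses the following result and four lemmas.

**Theorem 2** (Hoffman [17]). *For every matrix $R$ there is a constant $H$ with the following property. If $Rw\le\rho$ is solvable and a point violates no row by more than ε, then a solution lies within distance $H\varepsilon$ of that point.*

Dividing all costs and $\hat Q^0$ by μ does not change the iterates, so we take $\mu=1$ in Sections 2 and 3. Put

$$\phi(x)=\sum_i\phi_i(x_i),\qquad \psi_y(x)=y^Tx-\phi(x)-h(x),\qquad p(y)=\arg\max\psi_y,$$

$$\eta=\sqrt{\kappa n}\,\delta,\qquad Y_k=\{y:\|y-y^k\|\le\eta/2\},\qquad \gamma^k=E[g^k-\hat q^k\mid\mathcal H_k].$$

**Lemma 1.** *The vectors $g^k-\hat q^k$ are bounded in norm by a constant $M>0$, and $\gamma^k\in\partial f(x^k)$ almost surely. Moreover, $\|x^k-p(y)\|\le\eta$ for all $y\in Y_k$.*

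**Proof.** Write $\hat q^k=s^k-y^k$, with $s^k\in\partial\hat Q^0(x^k)$. The $s^k$ are bounded because $X$ is compact. Since $y^{k+1}=(1-\alpha_k)y^k+\alpha_k(s^k-g^k)$, the $y^k$ are bounded too. This gives $M$.

For the second claim, take the conditional expectation of the subgradient inequality for $g^k$, and add the one for $-\hat q^k$.

The interpolation error satisfies $0\le\hat Q^0-\phi\le\kappa n\delta^2/8=\eta^2/8$. Hence $x^k$ maximizes $\psi_{y^k}$ to within $\eta^2/8$. Strong concavity gives $\|x^k-p(y^k)\|\le\eta/2$, and it also makes $p$ 1-Lipschitz. □

The next lemma contains all the probability that we need.

**Lemma 2.** *Let $V:\mathbb R^n\to\mathbb R$ be Lipschitz and bounded below, and let $G\ge0$ be a function on $\mathbb R^n$. Suppose that almost surely, for every $k$,*

$$(\gamma^k)^T\nabla V(y)\ge G(y)$$

*at each $y\in Y_k$ where $V$ is differentiable. Then $\inf_{Y_k}G\to0$ almost surely.*

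**Proof.** Let $\bar V$ be the convolution of $V$ with a smooth probability density supported in the ball of radius $\eta/4$. Its gradient is Lipschitz. The number $D_k=(\gamma^k)^T\nabla\bar V(y^k)$ is at least the infimum of $G$ over the ball of radius $\eta/4$ about $y^k$. In particular, $D_k\ge0$. For a constant $M'$,

$$E[\bar V(y^{k+1})\mid\mathcal H_k]\le\bar V(y^k)-\alpha_kD_k+M'\alpha_k^2 .$$

Taking expectations and summing gives $\sum\alpha_kD_k<\infty$ almost surely.

Fix $\varepsilon>0$ and suppose $\inf_{Y_k}G\ge\varepsilon$. Let $l\ge k$ be the first index with $\alpha_k+\dots+\alpha_l>\eta/(4M)$. The points $y^k,\dots,y^l$ lie within $\eta/4$ of $y^k$, so $D_k,\dots,D_l\ge\varepsilon$. Thus $\sum_{i\ge k}\alpha_iD_i\ge\varepsilon\eta/(4M)$, which is possible for only finitely many $k$. □

Given a finite set $\mathcal N\subset\mathbb R^n$, write $v\sqsubseteq d$ if $a^Tv$ lies between $0$ and $a^Td$ for every $a\in\mathcal N$. For $S\subseteq[n]=\{1,\dots,n\}$, write $x(S)=\mathbf 1_S^Tx$. The following exchange inequality is of the kind that underlies static proximity theorems [8, 9].

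**Lemma 3.** *Under the hypotheses of Theorem 1 there is a finite set $\mathcal N$ of unit vectors such that*

$$f(x+v)+f(x+d-v)\le f(x)+f(x+d)\qquad\text{whenever } x,\,x+d\in X\text{ and } v\sqsubseteq d.\tag{2}$$

*It depends only on $n$, $A$ and the values of $(W,T)$, and in the network case only on $n$ and $A$.*

**Proof.** First fix ω and consider $Q(\cdot,\omega)$. Let $s,s'$ be optimal at $x$ and $x+d$, and put $e=W(s'-s)+Td$. Let $Z$ be the set of $v$ for which there is a vector σ with $(W\sigma+Tv)_i$ between $0$ and $e_i$ for every $i$.

By Fourier–Motzkin elimination, $Z$ is defined by inequalities whose normals lie in a finite set depending only on $(W,T)$. Include these normals, normalized, in $\mathcal N$. Since $Z$ contains $0$ and $d$, it contains every $v\sqsubseteq d$. For the corresponding σ, the vector $s+\sigma$ is feasible at $x+v$, and $s'-\sigma$ is feasible at $x+d-v$. Their total cost equals that of $s$ and $s'$. This proves (2) for $Q(\cdot,\omega)$.

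For a network, $Z$ consists of the port supplies $v$ that can be routed by a flow lying between $0$ and $s'-s$ on each arc. By Gale's cut criterion [18], this set is defined by bounds on the sums $v(S)$. Hence the normals $\mathbf 1_S$ suffice for every graph.

The first argument also applies to $h$. Take the union of the sets of normals, take expectations, and add. □

Fix $x^*\in X^*$. For the rest of this section, translate $w$ so that $x^*=0$ and $0\in P$; then $b\ge0$. If $\gamma\in\partial f(x)$ and $v\sqsubseteq x$, then (2) gives $v\in X$ and

$$\gamma^Tv\ge f(x)-f(x-v)\ge f(v)-f^*\ge0.\tag{3}$$

Let $H\ge1$ be a common Hoffman constant for all systems with rows among $\pm A_i$ and $\pm(a,0)$, $a\in\mathcal N$. Put $\Psi_y(w)=y^Tx-\phi(x)-c^Tw$.

A face of $P$ may pass very near a hyperplane $a^Tx=0$ without meeting it. The next lemma removes such near misses by a small change of $b$.

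**Lemma 4.** *For every $\Lambda\ge1$ there is a constant $\Gamma_1=\Gamma_1(A,\mathcal N,\Lambda)$ with the following property. There exist $t\in[\eta,\Gamma_1\eta]$ and $b'\ge0$ with $\|b'-b\|_\infty\le t$ such that $P'=\{w:Aw\le b'\}$ satisfies (a) and (b).*

*(a) Let $w=(x,z)\in P'$ and $a\in\mathcal N$ satisfy $|a^Tx|\le\Lambda t$. Then there is $\tilde w=(\tilde x,\tilde z)\in P'$ with $a^T\tilde x=0$ and $\|\tilde w-w\|\le H|a^Tx|$. Every equation $A_iw=b_i'$ or $(a')^Tx=0$, $a'\in\mathcal N$, that holds at $w$ also holds at $\tilde w$.*

*(b) The $x$-part $p'(y)$ of a maximizer of $\Psi_y$ on $P'$ satisfies $\|p'(y)-p(y)\|\le\kappa Ht$.*

**Proof.** For a set $I$ of rows, a set $J\subseteq\mathcal N$ and a vector $a\in\mathcal N$, consider the system

$$Aw\le\beta,\qquad A_Iw=\beta_I,\qquad (a')^Tx=0\ \ (a'\in J),\qquad a^Tx=\tau.\tag{4}$$

The pairs $(\beta,\tau)$ for which (4) is solvable form a polyhedral cone. Describe it by finitely many inequalities $\ell(\beta)+\nu\tau\ge0$ with $|\nu|\le1$. Let $\mathcal L$ consist of all the resulting linear forms ℓ and the coordinate forms.

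Start with $b'=b$ and $t=\eta$. While some $\ell\in\mathcal L$ has $0<|\ell(b')|\le\Lambda t$, project $b'$ orthogonally onto the common kernel of ℓ and of all forms in $\mathcal L$ that vanish at $b'$. This moves $b'$ by at most $\Gamma_2\Lambda t$, where $\Gamma_2$ depends only on $\mathcal L$. Then replace $t$ by $(1+\Gamma_2\Lambda)t$.

Each round raises the rank of the vanishing forms, so the number of rounds is at most the number of rows of $A$. At the end $\|b'-b\|_\infty\le t\le\Gamma_1\eta$, and every $\ell\in\mathcal L$ satisfies

$$\ell(b')\ge-\Lambda t\quad\Longrightarrow\quad\ell(b')\ge0.$$

In particular, $b'\ge0$. Also, if (4) is solvable for $(b',\tau)$ with $|\tau|\le\Lambda t$, then it is solvable for $(b',0)$. Theorem 2 now gives (a).

For (b), let $w=(x,z)$ and $w'=(x',z')$ maximize $\Psi_y$ on $P$ and $P'$, with sets $I$ and $I'$ of tight rows. Then $A_i(w'-w)\le t$ for $i\in I$, and $A_i(w'-w)\ge-t$ for $i\in I'$. Theorem 2 gives a decomposition

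$$w'-w=e+e',\qquad A_Ie\le0,\qquad A_{I'}e\ge0,\qquad\|e'\|\le Ht.$$

The direction $e$ is feasible at $w$, and $-e$ is feasible at $w'$. Adding the two optimality conditions gives $(\nabla\phi(x')-\nabla\phi(x))^Te_x\le0$, where $e_x$ is the $x$-part of $e$. Therefore

$$\|x'-x\|^2\le(\nabla\phi(x')-\nabla\phi(x))^T(x'-x)\le\kappa\|x'-x\|\,Ht.\qquad\square$$

**Proof of Theorem 1.** Put

$$\theta=2+\kappa H,\qquad K_0=2\sqrt\kappa\,H\theta,\qquad\Lambda=\theta K_0^n,$$

and take $t$ and $P'$ from Lemma 4. Let $j_0(x)$ be the rank of $\{a\in\mathcal N:a^Tx=0\}$, and let $r_0(x)=tK_0^{j_0(x)}$. Define

$$V(y)=\max_{w=(x,z)\in P'}\left\{\Psi_y(w)+\tfrac12r_0(x)^2\right\}.$$

The maximum exists because $P'$ is compact and $r_0$ is upper semicontinuous. The function $V$ is convex and Lipschitz, and it is bounded below because $0\in P'$.

Fix $y\in Y_k$ and a maximizer $w=(u,z)$, so that $u\in\partial V(y)$. Write $r_0=r_0(u)$. The point $w$ maximizes $\Psi_y$ on $P'$ to within $r_0^2/2$, so $\|u-p'(y)\|\le r_0$. With Lemmas 1 and 4(b),

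$$\|x^k-u\|\le\eta+\kappa Ht+r_0\le\theta r_0.\tag{5}$$

We claim that every $a\in\mathcal N$ satisfies

$$a^Tu=0\qquad\text{or}\qquad|a^Tu|>\theta r_0.\tag{6}$$

Otherwise take $\tilde w=(\tilde u,\tilde z)$ from Lemma 4(a). The points near $w$ on the line through $w$ and $\tilde w$ belong to $P'$, and they have rank $j_0$ at least $j_0(u)$. Hence the derivative of $\Psi_y$ along this line vanishes at $w$, and

$$\Psi_y(\tilde w)\ge\Psi_y(w)-\tfrac12\kappa H^2\theta^2r_0^2.$$

On the other hand, $j_0(\tilde u)\ge j_0(u)+1$, so the second term in $V$ increases by at least $\frac12(K_0^2-1)r_0^2$. Since $K_0^2-1>\kappa H^2\theta^2$, this contradicts maximality and proves (6).

By (5) and (6), $a^Tx^k$ has the strict sign of $a^Tu$ whenever $a^Tu\ne0$. Thus a small positive multiple of $u$ is $\sqsubseteq x^k$.

The system $v\sqsubseteq u$, $v\sqsubseteq x^k$ has the solution $0$, and $x^k$ violates it by at most $\theta r_0$. By Theorem 2 it has a solution $v$ with $\|v-x^k\|\le H\theta r_0\le H\Lambda t$. Since $u-v\sqsubseteq u$, a small positive multiple of $u-v$ is also $\sqsubseteq x^k$. Applying (3) twice gives

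$$(\gamma^k)^Tu\ge(\gamma^k)^Tv\ge f(v)-f^*.$$

Lemma 2 therefore applies with

$$G(y)=\min\{f(v)-f^*:\ v\in X,\ \|v-p(y)\|\le H\Lambda t+\eta\}.$$

Almost surely there are points $v^k\in X$ with $f(v^k)\to f^*$ and $\|v^k-x^k\|\le H\Lambda t+2\eta$. Compactness and continuity give $\operatorname{dist}(v^k,X^*)\to0$. The theorem follows with $\Gamma=(H\Lambda\Gamma_1+2)\sqrt{\kappa n}$. □

## 3. Application to two-stage stochastic programs with integer networks

When both stages are integer networks, a sufficiently fine grid gives an exact optimum, and the size of the first stage drops out of the bound. In this section put

$$\mathcal N=\{\mathbf 1_S:\emptyset\ne S\subseteq[n]\},\qquad L=\sqrt n,\qquad K=3\sqrt{\kappa n},$$

so that $\eta=K\delta/3$. The *cell* of $x\in\mathbb R^n$ is

$$C(x)=\{x':\ \lfloor a^Tx\rfloor\le a^Tx'\le\lceil a^Tx\rceil\ \text{ for all }a\in\mathcal N\}.$$

The point $x$ lies in the relative interior of $C(x)$. If $x'\in C(x)$, then $C(x')\subseteq C(x)$.

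Let $\mathcal N(x)=\{a\in\mathcal N:a^Tx\in\mathbb Z\}$, and let $j(x)$ be its rank. Let $D(x)$ be the smallest volume $\sqrt{\det BB^T}$ of a matrix $B$ whose rows are $j(x)$ independent members of $\mathcal N(x)$. Put $D(x)=1$ if $j(x)=0$. Define

$$r(x)=\frac{\eta K^{j(x)}}{D(x)},\qquad\pi(x)\in\arg\max_{v\in\mathbb R^n}\left\{9r(v)^2-\|v-x\|^2\right\}.$$

The rounding map π depends only on $n$, κ and δ.

**Theorem 3.** *Assume (A.1)–(A.4), and let both stages be integer networks. If*

$$\delta\le K^{-(n+2)}=(9\kappa n)^{-(n+2)/2},\tag{7}$$

*then almost surely, for all sufficiently large $k$,*

$$\pi(x^k)\in X^*,\qquad C(x^k)\cap X^*\ne\emptyset,\qquad\operatorname{dist}(x^k,X^*)\le K^{n+1}\delta.$$

The optimum need not be unique or integral, and it need not lie on the grid. We need three lemmas. The first is a standard consequence of the structure of basic flows.

**Lemma 5.** *For every $x\in X$, the cell $C(x)$ lies in $X$, and $h$ and $f$ are affine on it. If $x\in X^*$, then $C(x)\subseteq X^*$.*

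**Proof.** In either stage, take an optimal extreme flow at $x$. The arcs strictly between their bounds form a forest. Keep all other flows fixed and let $x$ vary.

The flow on a forest arc is then an integer plus or minus $x(S)$, for a set $S$ of ports on one side of the arc. Each component without the root requires one sum $x(S)$ to equal an integer. All these bounds and equations remain valid on $C(x)$. Complementary slackness continues to hold with the same node potentials, so the optimal value is affine on $C(x)$. Taking expectations preserves this.

Finally, an affine function that is minimal at a relative interior point is constant. □

**Lemma 6.** *The function $r$ is upper semicontinuous, and $\eta\le r\le\eta K^n$. Moreover:*

*(a) If $x'\in C(x)$, then $r(x')\ge r(x)$.*

*(b) If $x'\in C(x)$ and $a\in\mathcal N(x')$ has a nonzero component $a^\perp$ orthogonal to $\operatorname{span}\mathcal N(x)$, then $r(x')\ge Kr(x)/\|a^\perp\|$.*

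*(c) If $a\in\mathcal N\cap\operatorname{span}\mathcal N(x)$ and $t\in\mathbb Z$, then $|a^Tx-t|$ is zero or at least $1/D(x)$.*

**Proof.** Integrality and Hadamard's inequality give $1\le D(x)\le L^{j(x)}$, and hence the bounds on $r$.

If $x'\in C(x)$, then $\mathcal N(x')\supseteq\mathcal N(x)$. Extend a basis of smallest volume for $\mathcal N(x)$ to a basis for $\mathcal N(x')$. Each added vector multiplies the volume by at most $L\le K$, which proves (a). Adding $a$ first multiplies the volume by $\|a^\perp\|$, which proves (b). Upper semicontinuity follows from (a), because $x'\in C(x)$ for all $x$ sufficiently near $x'$.

For (c), let $B$ attain $D(x)$ and write $a^T=\lambda^TB$. Choose a nonzero maximal minor Δ of $B$. By Cramer's rule $\Delta\lambda$ is integral, and by the Cauchy–Binet formula $|\Delta|\le D(x)$. Since $Bx$ is integral, $a^Tx-t\in\Delta^{-1}\mathbb Z$. □

The next lemma is the main step. After adding a reward of order $r^2$, a maximizer either lies on a given hyperplane $a^Tx=t$ or stays well away from it.

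**Lemma 7.** *Assume (7), and let $\sigma\in\{1,3\}$. Let $\psi(x)=y^Tx-\varphi(x)-h_0(x)$, where $I\preceq\nabla^2\varphi\preceq\kappa I$, and $h_0$ is either $h$ or the zero function on $\mathbb R^n$. Let $p$ maximize ψ, and let $u$ maximize $\psi+\frac12\sigma^2r^2$. Then:*

*(a) $\|u-p\|\le\sigma r(u)$.*

*(b) For every $a\in\mathcal N\setminus\mathcal N(u)$, we have $\operatorname{dist}(a^Tu,\mathbb Z)>2L\sigma r(u)$.*

*(c) If $\|x-u\|\le2\sigma r(u)$, then $u\in C(x)$.*

**Proof.** Part (a) follows from $\frac12\|u-p\|^2\le\psi(p)-\psi(u)\le\frac12\sigma^2r(u)^2$.

By (7), every $x$ satisfies

$$2L\sigma r(x)\le\frac{6L\eta K^n}{D(x)}=\frac{2LK^{n+1}\delta}{D(x)}<\frac1{D(x)}.\tag{8}$$

For (b), suppose that $0<|a^Tu-t|\le2L\sigma r(u)$ for an integer $t$. We walk from $u_0=u$ to the hyperplane $a^Tx=t$ inside $C(u)$.

Suppose that $u_i\in C(u)$ and $0<|a^Tu_i-t|\le|a^Tu-t|$. Lemma 6(a) and (8) give $|a^Tu_i-t|<1/D(u_i)$. By Lemma 6(c), the component $a_i$ of $a$ orthogonal to $\operatorname{span}\mathcal N(u_i)$ is nonzero. Move from $u_i$ along $\pm a_i$ toward the hyperplane. Stop at the first point $u_{i+1}$ where some vector of $\mathcal N\setminus\mathcal N(u_i)$ takes an integer value. This happens at the latest on reaching the hyperplane, and $u_{i+1}\in C(u_i)$.

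The sets $\mathcal N(u_i)$ grow strictly, so the walk ends at a point $v=u_{l+1}$ with $a^Tv=t$. Step $i$ has length $|a^T(u_{i+1}-u_i)|/\|a_i\|$. The norms $\|a_i\|$ are nonincreasing, and $a^Tu_i$ moves monotonically to $t$. Together with Lemma 6(a) and (b), this gives

$$\|v-u\|\le\frac{2L\sigma r(u)}{\|a_l\|},\qquad r(v)\ge\frac{Kr(u_l)}{\|a_l\|}\ge\frac{Kr(u)}{\|a_l\|}.$$

By Lemma 6(a), $u$ maximizes ψ on $C(u)$. It is a relative interior point, and $h_0$ is affine on the cell. Hence $\psi(v)\ge\psi(u)-\frac\kappa2\|v-u\|^2$. Passing from $u$ to $v$ therefore increases $\psi+\frac12\sigma^2r^2$ by at least

$$\frac{\sigma^2r(u)^2}{2\|a_l\|^2}\left(K^2-4\kappa L^2-\|a_l\|^2\right).$$

This is positive, because $K^2=9\kappa L^2$ and $\|a_l\|\le L$. The contradiction proves (b).

For (c), note that $|a^T(x-u)|\le2L\sigma r(u)<1$ for each $a\in\mathcal N$. If $a^Tu$ is an integer, it is the floor or the ceiling of $a^Tx$. If not, (b) places $a^Tu$ and $a^Tx$ in the same open interval between consecutive integers. □

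**Proof of Theorem 3.** Fix $x^*\in X^*$. For each $y$, choose a maximizer $u(y)$ in

$$V(y)=\max_{x\in X}\left\{\psi_y(x)+\tfrac12r(x)^2\right\}-y^Tx^*.$$

The function $V$ is convex and Lipschitz, and $u(y)-x^*\in\partial V(y)$. Taking $x=x^*$ shows that $V$ is bounded below.

Let $y\in Y_k$ and $u=u(y)$. Lemmas 1 and 7, with $\sigma=1$, give

$$\|x^k-u\|\le\eta+r(u)\le2r(u),\qquad u\in C(x^k).\tag{9}$$

The function $f$ is affine on $C(x^k)$, and $x^k$ is a relative interior point. Consequently $f(u)=f(x^k)+(\gamma^k)^T(u-x^k)$. So $\gamma^k$ is an exact subgradient of $f$ at $u$, and

$$(\gamma^k)^T(u-x^*)\ge f(u)-f^*.$$

Apply Lemma 2 with $G(y)=f(u(y))-f^*$. Almost surely there are points $u^k\in u(Y_k)$ with $f(u^k)\to f^*$.

We claim that $u^k\in X^*$ for all large $k$. Otherwise a subsequence of nonoptimal points converges to some $\bar u\in X^*$. By Lemma 7(b), each $a^Tu^k$ is an integer or lies more than $2L\eta$ from $\mathbb Z$. Thus, if $a^T\bar u$ is an integer, then eventually $a^Tu^k=a^T\bar u$. If it is not an integer, the two numbers eventually have the same floor. Hence eventually $u^k\in C(\bar u)\subseteq X^*$ along the subsequence, a contradiction.

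For large $k$, (9) now shows that $C(x^k)$ contains the optimal point $u^k$, and that

$$\|x^k-u^k\|\le2\eta K^n\le K^{n+1}\delta.$$

Finally, let $v=\pi(x^k)$ and $u=u^k$. The definition of π and (9) give

$$9r(v)^2-\|v-x^k\|^2\ge9r(u)^2-\|u-x^k\|^2\ge5r(u)^2.$$

Therefore $\|v-x^k\|\le3r(v)$ and $r(u)\le3r(v)/\sqrt5$, so that

$$\|u-v\|\le2r(u)+3r(v)\le6r(v).$$

Apply Lemma 7(c) to the maximizer $v$, with $\sigma=3$, $h_0=0$, $\varphi=\frac12\|\cdot\|^2$ and $y=x^k$. It gives $v\in C(u)$, and $C(u)\subseteq X^*$ by Lemma 5. □

## 4. Worst-case instances for performance analysis

Let $\chi_m$ be the largest absolute value of an entry of the inverse of a nonsingular $m\times m$ matrix with entries $0$ and $1$. Alon and Vũ [16] proved that $\chi_m=m^{(1/2+o(1))m}$. Put

$$\Xi_n=\tfrac12\chi_{n-5}-1=n^{(1/2+o(1))n}.$$

**Theorem 4.** *Let $n\ge6$ and $\delta>0$, and let the step sizes satisfy (A.3).*

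*(a) There are a program with two integer network stages and an initial function with $\kappa=1$, satisfying (A.1)–(A.4), for which every run of SHLA has the following behavior. It visits exactly two points, each infinitely often, and $\operatorname{dist}(x^k,X^*)\ge\Xi_n\delta$ for all $k$. The set $X^*$ contains an integer grid point.*

*(b) If $\Xi_n\delta>1$, then no cell $C(x^k)$ in this run meets $X^*$. Moreover, there is no map $\pi':\mathbb R^n\to\mathbb R^n$ such that, for all such programs and initial functions, almost surely $\pi'(x^k)\in X^*$ for all large $k$.*

### 4.1 Problem generator

Let $m=n-5$. Take a matrix $B$ attaining $\chi_m$, with rows $\mathbf 1_{S_1},\dots,\mathbf 1_{S_m}$. Let $w\in\mathbb R^m$ be one half of a column of $B^{-1}$ that contains an extremal entry. Then $|w(S_i)|\le\frac12$ for all $i$, and $\|w\|_\infty=\chi_m/2$. Append the coordinate $w_{m+1}=-w([m])$, and put

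$$J_0=[m+1],\qquad J_1=\{m+2,m+3\},\qquad J_2=\{m+4,m+5\}.$$

For $i\in J_0$, let $\zeta_i$ be a nearest point of $\frac12+\mathbb Z$ to $w_i$. On each of $J_1$ and $J_2$, let ζ take the values $\frac12$ and $-\frac12$. Define the grid points

$$x^\pm=\delta\left(\zeta\pm\tfrac12\mathbf 1\right).$$

A scenario is a set $S$, drawn uniformly from $J_1,\ J_2,\ S_1\cup J_1,\dots,S_m\cup J_1$. Its cost is

$$Q(x,S)=|x(S)|+|x([n]\setminus S)|.$$

This is an integer network. Join the ports of $S$ to one hub and the other ports to a second hub, by free uncapacitated arcs in both directions. Join each hub to the root by uncapacitated arcs of unit cost in both directions.

Let $X=\prod_i[l_i,u_i]$ be an integer box containing $0$ and $x^\pm$ in its interior, and let $h=0$ on $X$. This is also an integer network: give port $i$ the supply $l_i$ and a free arc of capacity $u_i-l_i$ from the root. An integer translation makes all inventories nonnegative, if desired, with the grid translated accordingly.

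Choose $s_0\in(0,1)$ outside the countable set of finite signed sums of step sizes. Let $\hat Q^0$ interpolate

$$\phi(x)=\frac1{2\delta}\left\|x-\delta(\zeta+s_0\mathbf 1)\right\|^2.$$

### 4.2 Analysis of convergence performance

**Proof of Theorem 4.** We have $f\ge0$ and $f(0)=0$. The equation $f(x)=0$ forces $x(J_1)=x(J_2)=x(J_0)=0$, and then $x(S_i)=0$ for all $i$. Since $B$ is nonsingular, every optimal solution has $x_1=\dots=x_m=0$.

Each scenario set and each complement has the form $R=R_0\cup J_1$ or $R=R_0\cup J_2$, where $R_0\subseteq J_0$ and $|w(R_0)|\le\frac12$. Hence

$$|\zeta(R)|\le\tfrac12|R_0|+\tfrac12<\tfrac12|R|.$$

It follows that $x^+(R)>0>x^-(R)$. In every scenario, $Q(\cdot,S)$ is therefore differentiable at $x^\pm$, with gradient $\pm\mathbf 1$.

Suppose that, up to a constant, $\hat Q^k$ interpolates $\frac1{2\delta}\|x-\delta(\zeta+s_k\mathbf 1)\|^2$, where $0<|s_k|<1$. Its unique minimizer is $x^+$ if $s_k>0$, and $x^-$ if $s_k<0$. This point is interior to $X$, so $\hat q^k=0$. The next approximation has the same form, with

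$$s_{k+1}=s_k-\alpha_k\operatorname{sign}(s_k).$$

The bound $\alpha_k\le1$ and the choice of $s_0$ give $0<|s_{k+1}|<1$. By induction the run stays on $\{x^+,x^-\}$. Both points recur because $\sum\alpha_k=\infty$. In a coordinate $i\le m$ with $|w_i|=\chi_m/2$, we have $|x_i^\pm|\ge\Xi_n\delta$. This proves (a).

If $\Xi_n\delta>1$, then $|x_i^\pm|>1$, so neither cell contains a point with $i$th coordinate zero. Now consider a second program with the same initial function, with $Q=0$, and with $h=0$ on the box

$$\prod_l\left[\lceil x^+_l\rceil-1,\ \lfloor x^+_l\rfloor+1\right].$$

Here SHLA stays at $x^+$. The optimal set is the whole box, which is disjoint from the optimal set of the first program. The point $\pi'(x^+)$ cannot belong to both. □

At $\delta=1$ these instances have integer data, an integer optimum and strictly increasing slopes, yet the iterates do not converge. The projected variant ProSHLA of [1] produces the same run. It calls its projection only when the iterate moves to a new point at which the previous approximation has the same slope. Here the iterate either stays put or leaves the unique minimizer of that approximation, where the slope was zero. Thus Theorems 1 and 3 of [1] fail as stated.

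### 4.3 An extension to non-network recourse

The dependence on the recourse matrices in Theorem 1 cannot be removed, even for $n=2$. For $R\ge1$, let

$$Q(x)=\max\left\{|x_1+x_2-1|,\ \frac{|x_1-x_2-R|}{2R}\right\}.$$

Let $X$ be a sufficiently large box, with $h=0$ on it, and take $\delta=1$ and $\zeta=(\frac12,\frac12)$. The gradients at $x^-=(0,0)$ and $x^+=(1,1)$ are $-\mathbf 1$ and $\mathbf 1$. By the induction above, SHLA visits only these two points. The unique optimum satisfies $x_1-x_2=R$, so it lies at distance at least $R/\sqrt2$ from both.

## 5. Conclusion

Under (A.1)–(A.4), the granularity of SHLA can be chosen without knowing the costs or the distribution. For fixed matrices or network recourse, the limiting distance to the optimal set is at most a structural constant times δ. For two integer network stages and a fixed curvature ratio, the critical granularity for recovering an optimum by a fixed rounding of the iterate is $n^{-(1/2+o(1))n}$. Below it, the worst limiting distance is $n^{(1/2+o(1))n}\delta$.

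These are worst-case asymptotic statements. We do not bound the time at which they take effect, and we do not claim that π can be computed efficiently. The lower bound uses a specially aligned initial function, so it does not conflict with the good experimental results in [1]. It remains open whether, for two network stages and coarse grids, the constant in Theorem 1 can be made independent of the first-stage graph and of κ.
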